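\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathbb F}
\newcommand{\cC}{\mathscr C}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}

\begin{document}
\title{The Capacity of PIR over Steiner Systems and Linear Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study private information retrieval (PIR) from $N$ non-colluding servers when each file is stored on $r$ servers and two servers share at most one file. If all servers hold equally many files, the linear programming bound of Sadeh, Gu and Tamo limits the rate to $r/N$, while a scheme of Jia and Jafar achieves $(r-1)/N$. For large complete graphs ($r=2$) the upper bound is known to be loose by a constant factor. We show that this loss disappears as $r$ grows. For all sufficiently large $r$, every such system, in particular every Steiner system $S(2,r,N)$, has capacity at least $(1-e^{-cr^{1/4}})\,r/N$, where $c>0$ is an absolute constant. More generally, under the same sharing condition, the linear program is tight up to this factor whenever it has an optimal solution with entries at most $1/r$. For the lines of an affine or projective geometry of any dimension, with $r\ge4$ points on a line, an explicit scheme shows that the capacity is exactly $r/N$. The schemes use very long files.
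\end{abstract}

\section{Introduction}

In private information retrieval (PIR) \cite{CKGS}, a user downloads one of $K$ files from $N$ servers, and no single server may learn which one. The PIR capacity is the best ratio of file size to download size. Sun and Jafar \cite{SJ} found it when every server holds every file. With partial replication, the storage is described by a hypergraph whose vertices are the servers and whose edges are the files \cite{RTY}.

Sadeh, Gu and Tamo \cite{SGT} studied simple graphs, in which each file has two copies and two servers share at most one file. They bounded the capacity through a linear program, which gives $2/N$ for regular graphs, and they achieved slightly more than $1/N$ on the complete graph $K_N$. They asked how far this gap can be closed, and whether their results extend to hypergraphs.

For graphs, the linear program has since been shown to be far from tight. Kong \emph{et al.} \cite{Kong} improved the scheme for $K_N$, and Ge \emph{et al.} \cite{Ge} proved
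\[
\tfrac43-o(1)\le N\cdot\cC(K_N)\le \tfrac1{e-2}+o(1),\qquad \tfrac1{e-2}\approx1.39 .
\]
For $r\ge3$ copies per file, the best general lower bound we know of is the rate $(r-1)/N$ of Jia and Jafar \cite{JJ}. They also proved it optimal for regular hypergraphs when the number of files on each edge tends to infinity. The extension to hypergraphs with one file per edge is raised again as an open problem in \cite{Ge}.

We keep the assumption of \cite{SGT} that two servers share at most one file. Such hypergraphs are called \emph{linear}, and the role of $K_N$ is played by the Steiner systems $S(2,r,N)$. For these, the known bounds place $N$ times the capacity between $r-1$ and $r$. We show that it equals $r$ for all affine and projective geometries with $r\ge4$, and that it tends to $r$ for \emph{every} Steiner system as $r\to\infty$, uniformly in $N$. Thus the linear programming bound, extended to hypergraphs, has essentially no room for improvement on these systems. Linearity cannot be dropped: for the complete $r$-uniform hypergraph the same quantity is at most $r-1+1/r$. Table~\ref{tab} lists the results.

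\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|}
\hline
Hypergraph on $N$ servers & Capacity & Reference\\ \hline\hline
Lines of an affine or projective geometry, $r\ge4$ & $\cC=r/N$ & Theorem \ref{geo}\\ \hline
Linear, $r$-uniform, $r\ge2$ & $\cC\ge\big(r-1+\frac1{r+1}\big)/N$ & Theorem \ref{simple}\\ \hline
Linear, with a fractional cover $x\le1/r$, $r\ge r_0$ & $\cC\ge(1-\delta_r)/\sum_v x_v$ & Theorem \ref{main}\\ \hline
Linear, $r$-uniform, regular, $r\ge r_0$ & $(1-\delta_r)r/N\le\cC\le r/N$ & Corollary \ref{cor}\\ \hline
Complete $r$-uniform, $N>r\ge2$ & $\cC\le\big(r-1+\frac1r\big)/N$ & Theorem \ref{complete}\\ \hline
\end{tabular}
\caption{Main results. Here $\delta_r=e^{-cr^{1/4}}$, and $c$ and $r_0$ are absolute constants.}\label{tab}
\end{table}

As in \cite{JJ}, our schemes align interference, but they do so with non-commuting matrices. Turning group relations into linear dependencies goes back to Dowling \cite{Dow}; see \cite{BBPT,KY} for the matrix version. For the geometries we combine this with commutators, in the spirit of Barrington \cite{Bar}. That construction rests on a partition of the servers into hyperplanes, which a general Steiner system does not have. The general scheme instead assigns coordinates to the servers at random and builds a negatively curved square complex. It takes its matrices from a finite quotient of the fundamental group, which exists by a theorem of Agol \cite{Agol}.

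We do not prove that every Steiner system has capacity exactly $r/N$. Also, the threshold $r_0$ is very large, and we have not tried to reduce it. Theorems \ref{geo} and \ref{simple} do not depend on it.

Section \ref{s2} describes the model, and Section \ref{s3} proves the upper bounds. Section \ref{s4} treats finite geometries, and Section \ref{s5} treats general linear hypergraphs. Section \ref{s6} lists open questions.

\section{Problem statement and notations}\label{s2}

Let $G=(V,E)$ be a hypergraph with $N$ vertices (servers) and $K$ edges (files), each of size at least two. The files $W_e$ are independent and uniform in $\F_2^L$, and $W_e$ is stored on the servers $v\in e$. To retrieve $W_\theta$, the user draws queries $\mathcal Q=(Q_v)_{v\in V}$ independently of the files. Server $v$ returns an answer $A_v$, determined by $Q_v$ and its files. There are two requirements.

\medskip\noindent\textbf{Reliability:} $W_\theta$ is a function of $\theta$, the queries and the answers.

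\smallskip\noindent\textbf{Privacy:} for every $v$, the distribution of $Q_v$ does not depend on $\theta$.

\medskip
The rate of a scheme is $L/\sum_vH(A_v)$, and the capacity $\cC(G)$ is the supremum of the rates over all schemes and all $L$. A scheme with fixed answer lengths over another finite field gives the same rate for binary files in the limit: repeat it many times and encode bit strings injectively.

The hypergraph is \emph{$r$-uniform} if all edges have size $r$, \emph{regular} if all degrees are equal, and \emph{linear} if two distinct edges share at most one vertex. A Steiner system $S(2,r,N)$ is an $r$-uniform hypergraph in which each pair of vertices lies in exactly one edge. It is linear and regular. The lines of $AG(n,q)$ and of $PG(n,q)$, for $n\ge2$, form Steiner systems with $r=q$ and $r=q+1$ respectively.

A \emph{fractional cover} is a vector $x\in\mathbb R_{\ge0}^V$ with $x(e):=\sum_{v\in e}x_v\ge1$ for all $e\in E$. Let $\tau^*(G)$ be the minimum of $\sum_vx_v$ over all fractional covers. Summing the constraints shows that $\tau^*(G)=N/r$ when $G$ is $r$-uniform and regular. We write $[m]=\{1,\dots,m\}$. Parallel edges of a multigraph count as a cycle of length two.

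\section{Upper bounds for the PIR capacity}\label{s3}

Fix a scheme, and for $J\subseteq E$ put
\[
h_v(J)=\tfrac1L\,H(A_v\mid Q_v,W_{E\setminus J}).
\]
By privacy, this value is unchanged if we also condition on $\mathcal Q$ and on any value of $\theta$. Since the files are independent, $h_v$ is monotone and submodular.

The first bound is the argument of \cite[Section 3.1]{SGT} applied to hyperedges. We include it for completeness.

\begin{theorem}\label{lp}
Every hypergraph satisfies $\cC(G)\le1/\tau^*(G)$. In particular, $\cC(G)\le r/N$ if $G$ is $r$-uniform and regular.
\end{theorem}
\begin{proof}
Let $\theta=e$, and condition on the queries and on all files other than $W_e$. The answers of servers outside $e$ are then fixed, so the answers of the servers in $e$ determine $W_e$. Hence
\begin{equation}\label{edge}
\sum_{v\in e}h_v(\{e\})\ge1 ,
\end{equation}
and $(H(A_v)/L)_{v\in V}$ is a fractional cover.
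\end{proof}

When edges overlap heavily, this bound can be far from the truth.

\begin{theorem}\label{complete}
If $N>r\ge2$ and $E$ consists of all $r$-subsets of $V$, then $\cC(G)\le(r-1+1/r)/N$.
\end{theorem}
\begin{proof}
Take a set $B$ of $r+1$ servers and distinct $z,u,w\in B$. Write $e_y=B\setminus\{y\}$ and $J=\{e_y:y\in B\}$. Let $\theta=e_z$, and condition throughout on the queries and on the files outside $J$. The answers $A_B$ of the servers in $B$ determine $W_\theta$, so
\[
\sum_{v\in B}h_v(J)\ge1+\tfrac1LH(A_B\mid W_\theta)\ge1+h_u(J\setminus\{e_z\})+h_w(\{e_u\}).
\]
The last step uses the chain rule and the fact that $A_u$ does not depend on $W_{e_u}$.

Let $f(i)$ be the average of $h_v(I)$ over all $B$, all $v\in B$, and all sets $I$ of $i$ files that contain $v$ and lie in $B$. Averaging the inequality gives $(r+1)f(r)\ge1+f(r-1)+f(1)$. By submodularity $f$ is concave, so $f(r-1)\ge\frac{(r-2)f(r)+f(1)}{r-1}$. By \eqref{edge}, $f(1)\ge1/r$. Together these give $f(r)\ge r/(r^2-r+1)$. Finally, $\sum_vH(A_v)\ge NLf(r)$.
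\end{proof}

\section{Retrieval schemes for affine and projective geometries}\label{s4}

\begin{theorem}\label{geo}
Let $n\ge2$, and let $G$ be the hypergraph of lines of $AG(n,q)$ with $q\ge4$, or of $PG(n,q)$ with $q\ge3$. Then $\cC(G)=r/N$, where $r$ is the number of points on a line.
\end{theorem}

Since $AG(n,2)$ is a complete graph, the statement is false for $r=2$ and large $n$ by \cite{Ge}. The proof uses two lemmas. The first reduces retrieval to a problem about matrices. We state it with some slack and with unequal file lengths, for use in Section \ref{s5}.

\begin{definition}
Let $\F$ be a finite field and $\theta\in E$. A \emph{$(k,s)$-alignment for $\theta$} consists of matrices $X_v$ over $\F$, $v\in V$, with $k$ columns and a common number of rows, and invertible $k\times k$ matrices $C_{v,e}$, $v\in e\ne\theta$, such that
\begin{enumerate}
\item[(A1)] $\sum_{v\in e}X_vC_{v,e}=0$ for every $e\ne\theta$;
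\item[(A2)] the concatenation $X_\theta=[X_v]_{v\in\theta}$ has a kernel of dimension at most $s$.
\end{enumerate}
\end{definition}

Tensoring with an identity matrix turns a $(k,s)$-alignment into a $(tk,ts)$-alignment.

\begin{lemma}\label{align}
Suppose that every $\theta\in E$ has a $(k,s)$-alignment over $\F$, and that each file $W_e$ consists of $|e|k$ symbols of $\F$. Then there is a private and reliable scheme in which each server returns $k+s$ symbols.
\end{lemma}
\begin{proof}
The user takes the alignment for the desired file $\theta$ and proceeds as follows.
\begin{itemize}
\item[(a)] For each $e\ne\theta$, it draws a uniform $k\times|e|k$ matrix $Z_e$ of rank $k$ and sets $Y_{v,e}=C_{v,e}Z_e$. It also draws a uniform invertible matrix $Z_\theta$ of order $|\theta|k$ and splits its rows into blocks $Y_{v,\theta}$, $v\in\theta$, of $k$ rows each. All these draws are independent.
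\item[(b)] It picks an $s\times|\theta|k$ matrix $D$ that is injective on $\ker(X_\theta Z_\theta)$. As in the additive scheme of \cite{RTY}, it draws uniform $s\times|e|k$ matrices $B_{v,e}$, subject to $\sum_{v\in e}B_{v,e}$ being $D$ for $e=\theta$ and $0$ otherwise.
\item[(c)] Server $v$ receives $(Y_{v,e},B_{v,e})_{e\ni v}$. It returns $A_v'=\sum_{e\ni v}Y_{v,e}W_e$ and $A_v''=\sum_{e\ni v}B_{v,e}W_e$.
\end{itemize}

\noindent\textbf{Privacy:} For fixed $v$ and any $\theta$, the matrices $Y_{v,e}$ are independent and uniform among those of rank $k$. Given them, the $B_{v,e}$ are independent and uniform, because $|e|\ge2$.

\smallskip\noindent\textbf{Reliability:} By (A1), $\sum_vX_vA_v'=X_\theta Z_\theta W_\theta$. Also $\sum_vA_v''=DW_\theta$. These two vectors determine $W_\theta$.
\end{proof}

The second lemma gives four families of matrices whose product recognizes the zero map.

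\begin{lemma}\label{comm}
Let $\Theta$ and $U$ be finite vector spaces over $\F_q$ with $\dim\Theta=2$, and let $\ell_1,\dots,\ell_4\in\Theta$ be pairwise linearly independent. Put $k=|U|^22^{|U|^2}$. Over every sufficiently large field $\F$ of characteristic $3$ there are invertible $k\times k$ matrices $g_{j,x}$, for $j\in[4]$ and $x\in U$, with the following properties.
\begin{enumerate}
\item[(i)] For a linear map $\varphi:\Theta\to U$, the product $g_{4,\varphi(\ell_4)}g_{3,\varphi(\ell_3)}g_{2,\varphi(\ell_2)}g_{1,\varphi(\ell_1)}$ equals $-I$ if $\varphi=0$, and equals $I$ otherwise.
\item[(ii)] $g_{j,x}-g_{j,x'}$ is invertible whenever $x\ne x'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Phi$ be the space of linear maps $\Theta\to U$, so $|\Phi|=|U|^2$. Read the indices $j$ modulo $4$. For $x\in U$ define two maps $\Phi\to U^2$ by
\[
\inn_{j,x}(a)=\big(x-a(\ell_j),\,a(\ell_{j-1})\big),\qquad
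\out_{j,x}(a)=\big(a(\ell_{j+1}),\,x-a(\ell_j)\big).
\]
Both are bijections, since consecutive vectors $\ell_j$ form a basis of $\Theta$. Substitution shows that, for all $a,\varphi\in\Phi$,
\begin{equation}\label{pass}
\out_{j,\varphi(\ell_j)}(a)=\inn_{j+1,\varphi(\ell_{j+1})}(\varphi-a).
\end{equation}

Let $\mathcal R$ be the $\F$-space with a basis indexed by the strings $\omega\in\{0,1\}^\Phi$. Let $\sigma_a$ flip the bit $\omega_a$, and let $\zeta_a$ multiply the basis vector $\omega$ by $(-1)^{\omega_a}$. These are the Pauli involutions: $\sigma_a$ and $\zeta_b$ anticommute if $a=b$ and commute otherwise. For nonzero scalars $\lambda_a$, to be chosen later, put
\[
P_{1,a}=\lambda_a\sigma_a,\qquad P_{2,a}=\lambda_a\zeta_{-a},\qquad P_{3,a}=\lambda_a^{-1}\sigma_a,\qquad P_{4,a}=\lambda_a^{-1}\zeta_{-a}.
\]
Write $[u]$ for the basis vector of $\F^{U^2}$ indexed by $u\in U^2$. Define the invertible map $g_{j,x}$ on $\F^{U^2}\otimes\mathcal R$ by
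\[
g_{j,x}\big([\inn_{j,x}(a)]\otimes y\big)=[\out_{j,x}(a)]\otimes P_{j,a}y .
\]

Apply the product in (i) to $[\inn_{1,\varphi(\ell_1)}(a)]\otimes y$. By \eqref{pass}, the four factors use the parameters $a,\ \varphi-a,\ a,\ \varphi-a$ in turn, and the first tensor factor returns to its initial value. The scalars cancel, and $y$ is multiplied by $\zeta_{a-\varphi}\sigma_a\zeta_{a-\varphi}\sigma_a$. This operator is $-I$ if $\varphi=0$ and $I$ otherwise, which proves (i).

For (ii), fix $z\in U$. Both $g_{j,x}$ and $g_{j,x'}$ map the subspace on which the first $U$-coordinate is $z$ onto the subspace on which the second is $z$. On this block, $g_{j,x}$ involves only the $\lambda_a$ with $a(\ell_j)=x-z$, and $g_{j,x'}$ only those with $a(\ell_j)=x'-z$. These two sets of variables are disjoint.

The determinant of the corresponding block of $g_{j,x}-g_{j,x'}$ is a polynomial over $\F_3$ in the $\lambda_a$ if $j\le2$, and in the $\lambda_a^{-1}$ if $j\ge3$. It is nonzero, as one sees by setting the variables of the first set to $1$ and those of the second set to $0$. Over a large enough field, some choice of nonzero $\lambda_a$ makes all these finitely many determinants nonzero.
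\end{proof}

\begin{proof}[Proof of Theorem \ref{geo}]
The upper bound is Theorem \ref{lp}. By Lemma \ref{align}, it suffices to give a $(k,0)$-alignment for every line $\theta$, with the same $k$ and $\F$ for all lines.

View $AG(n,q)$ as $PG(n,q)$ with a hyperplane at infinity removed. Write $\F_q^{n+1}=\Theta\oplus U$, where $\Theta$ is the two-dimensional subspace corresponding to $\theta$. In the affine case, choose $U$ inside the hyperplane at infinity. Let $\ell_1,\dots,\ell_r\in\Theta$ represent the servers of $\theta$. The servers of $G$ are the points $(j,x):=\langle\ell_j+x\rangle$, for $j\in[r]$ and $x\in U$, together with the points of $U$ in the projective case. There are three kinds of files.
\begin{enumerate}
\item A line disjoint from $U$ is the graph of a linear map $\varphi:\Theta\to U$, and its servers are $(j,\varphi(\ell_j))$, $j\in[r]$. The line $\theta$ corresponds to $\varphi=0$.
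\item A line meeting $U$ in one point has $q\ge3$ servers $(j,x)$ with a common $j$, and one server in $U$ in the projective case.
\item In the projective case, a line may be contained in $U$.
\end{enumerate}

Take $g_{j,x}$ from Lemma \ref{comm} for $j\le4$, with $|\F|>rk$, and set $g_{j,x}=I$ for $j>4$. Each $X_v$ is a column of $r$ blocks of size $k\times k$, indexed modulo $r$. For $v=(j,x)$, block $j$ is $I$, block $j+1$ is $-g_{j,x}$, and the other blocks are zero. For $v$ in $U$, set $X_v=0$.

For a line of the first kind, write $v_j=(j,\varphi(\ell_j))$ and $g_j=g_{j,\varphi(\ell_j)}$. The equation $\sum_jX_{v_j}C_j=0$ says that $C_{j+1}=g_jC_j$ for all $j$ modulo $r$. If $\varphi\ne0$, then $g_r\cdots g_1=I$, so starting from $C_1=I$ gives invertible matrices that satisfy (A1). If $\varphi=0$, then $g_r\cdots g_1=-I$, so zero is the only solution. This is (A2) with $s=0$.

For a line $e$ of the second kind, the matrices $X_{(j,x)}$ are all equal if $j>4$. If $j\le4$, then by (ii) the columns of any two of them span the whole space supported on blocks $j$ and $j+1$. Hence, for a line of the second or third kind, the column space of each $X_v$, $v\in e$, lies in the sum of the other column spaces.

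So for each $v\in e$ the equation $\sum_{w\in e}X_wC_w=0$ has a solution with $C_v=I$. Take a linear combination of these $r$ solutions. Then $\prod_{w\in e}\det C_w$ is a nonzero polynomial of degree $rk<|\F|$ in the coefficients of the combination. Thus some combination has all $C_w$ invertible, and (A1) holds.
\end{proof}

\section{Retrieval schemes for general linear hypergraphs}\label{s5}

We first give a simple scheme that beats $(r-1)/N$ for every $r$. We then give the nearly optimal scheme for large $r$.

\subsection{A scheme for every replication factor}

\begin{theorem}\label{simple}
For every $r\ge2$, every $r$-uniform linear hypergraph satisfies $\cC(G)\ge\frac{r^2}{(r+1)N}$.
\end{theorem}

For $r=2$ this gives the constant $4/3$ that was obtained asymptotically in \cite{Ge}.

\begin{proof}
Let each file have $r^2$ symbols of $\F=\F_{2^m}$, and let $m\to\infty$. Given $r$ matrices $X_1,\dots,X_r$ of size $r^2\times(r+1)$, a \emph{random relation} is a uniform tuple $(Y_1,\dots,Y_r)$ of $(r+1)\times r^2$ matrices satisfying $\sum_iX_iY_i=0$.
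\begin{itemize}
\item[(a)] The user draws independent uniform $r^2\times(r+1)$ matrices $X_v$, $v\in V$. For each $e\ne\theta$, it draws a random relation $(Y_{v,e})_{v\in e}$ for $(X_v)_{v\in e}$.
\item[(b)] For each $v\in\theta$ separately, it draws $r-1$ fresh uniform matrices and a random relation for them together with $X_v$. It lets $Y_{v,\theta}$ be the component belonging to $X_v$.
\item[(c)] Server $v$ receives $Q_v=(Y_{v,e})_{e\ni v}$ and returns $A_v=\sum_{e\ni v}Y_{v,e}W_e$.
\end{itemize}

\noindent\textbf{Privacy:} By linearity, the sets $e\setminus\{v\}$, for $e\ni v$, are disjoint. So, given $X_v$, the matrices $Y_{v,e}$ are independent and identically distributed, with a law that does not depend on $\theta$.

\smallskip\noindent\textbf{Reliability:} We have $\sum_vX_vA_v=\Psi W_\theta$, where $\Psi=\sum_{v\in\theta}X_vY_{v,\theta}$. Let $U_v$ be the intersection of the column space of $X_v$ with the span of the columns of the fresh matrices drawn for $v$. Given these subspaces, the columns of $\Psi$ are independent and uniform in $\sum_{v\in\theta}U_v$.

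With probability $1-o(1)$, the fresh matrices span a hyperplane, since $(r-1)(r+1)=r^2-1$, and $\dim U_v\ge r$. The $r$ subspaces $U_v$ are independent random subspaces, each with a law invariant under $GL_{r^2}(\F)$. Hence they span $\F^{r^2}$ with probability $1-o(1)$. It follows that $\Psi$ is singular with probability at most $\varepsilon=o(1)$.

To remove this error, put $f_v(y)=\max_\theta\Pr(\Psi\text{ singular}\mid Q_v=y,\theta)$. The user attaches a flag to $Q_v$ whenever $\Psi$ is singular. It also does so at random when $\Psi$ is invertible, in such a way that $\Pr(\text{flag}\mid Q_v=y,\theta)=f_v(y)$. A flagged server additionally sends all its files. The pair consisting of the query and the flag is still independent of $\theta$, and decoding now always succeeds.

\smallskip\noindent\textbf{Rate:} A server is flagged with probability $\mathbb Ef_v(Q_v)\le K\varepsilon$. Hence $H(A_v)\le(r+1+o(1))m$, while $L=r^2m$.
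\end{proof}

\subsection{Approaching the linear programming bound}

\begin{theorem}\label{main}
There are absolute constants $c>0$ and $r_0$ such that the following holds for every integer $r\ge r_0$, with $\delta_r=e^{-cr^{1/4}}$. If $G$ is a linear hypergraph and $x$ is a fractional cover of $G$ with $x_v\le1/r$ for all $v$, then
\[
\cC(G)\ge\frac{1-\delta_r}{\sum_vx_v}.
\]
If moreover $G$ is $r$-uniform and $K<1/\delta_r$, then $\cC(G)\ge r/N$.
\end{theorem}

In particular, Theorem \ref{lp} is tight up to the factor $1-\delta_r$ for every linear hypergraph that has an optimal cover with entries at most $1/r$. Taking $x_v=1/r$ gives the following.

\begin{corollary}\label{cor}
For $r\ge r_0$, every regular $r$-uniform linear hypergraph, and so every Steiner system $S(2,r,N)$, satisfies
\[
r-r\delta_r\le N\cdot\cC(G)\le r .
\]
The upper bound holds with equality if $K<1/\delta_r$.
\end{corollary}

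In the construction, each $X_v$ has $2r$ row blocks, and its nonzero blocks are indexed by a set $S_v\subseteq[2r]$. We need these sets to satisfy a local condition on each file.

\begin{definition}
Let $e$ be a set of servers, let $S_v\subseteq[2r]$ for $v\in e$, and put $T_p=\{v\in e:p\in S_v\}$. The family $(S_v)_{v\in e}$ is \emph{routable} if every $T_p$ has at least five elements and the sets $T_p$ can be cyclically ordered so that the union of the resulting $2r$ cycles, as a multigraph on $e$, has girth at least $5$. The family is \emph{robust} if it is routable and remains so when any one set $S_u$ is replaced by any singleton.
\end{definition}

\begin{lemma}\label{route}
Let $\rho=r^{1/4}/128$ and $r/2\le|e|\le2r$. Let each $S_v$ contain each $p\in[2r]$ independently with probability $\rho/r$. Then, for large $r$, the family $(S_v)_{v\in e}$ is robust with probability $1-e^{-\Omega(r^{1/4})}$, where the implied constant is absolute.
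\end{lemma}

The proof of Lemma \ref{route} is in Appendix \ref{app}. Recall that a group is \emph{residually finite} if every nonidentity element has a nonidentity image in some finite quotient.

\begin{theorem}[Agol \cite{Agol}]\label{agol}
A word-hyperbolic group that acts properly and cocompactly on a $\mathrm{CAT}(0)$ cube complex is residually finite.
\end{theorem}

For non-elementary groups this is \cite[Corollary 1.2]{Agol}, applied to the trivial subgroup. Elementary groups are virtually cyclic, hence residually finite.

We also use two standard facts from \cite[Chapters II.4 and II.5]{BH}. First, a finite connected complex of Euclidean (respectively, hyperbolic) polygons has a $\mathrm{CAT}(0)$ (respectively, $\mathrm{CAT}(-1)$) universal cover if every cycle in every vertex link has angular length at least $2\pi$. Second, in such a complex a nonconstant closed local geodesic represents an element of infinite order.

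\begin{lemma}\label{group}
Let $G$ be a linear hypergraph with edges of size at most $2r$. Suppose that there are sets $S_v\subseteq[2r]$ such that $(S_v)_{v\in e}$ is robust for every $e\in E$. Then, for every $\theta\in E$ and $\varepsilon>0$, there is a $(k,s)$-alignment for $\theta$ over $\F_2$ with $s\le\varepsilon k$.
\end{lemma}
\begin{proof}
Write $\theta=\{u_1,\dots,u_t\}$, and replace $S_{u_i}$ by $\{i\}$ for each $i\in[t]$. A file $e\ne\theta$ contains at most one $u_i$, so its family is still routable. Fix suitable cyclic orders for it. Let $\pi_{p,e}$ be the successor map on $T_{p,e}=\{v\in e:p\in S_v\}$, and let $\Lambda_e$ be the union of the cycles.

\medskip\noindent\textbf{The complex.} Define a square complex $\mathcal Y$ as follows. Its vertices are the indices $p\in[2r]$, the servers $v$, and the files $e\ne\theta$. For each $p\in S_v$ there are two edges $a^+_{v,p}$ and $a^-_{v,p}$ from $p$ to $v$. For each $v\in e\ne\theta$ there is an edge $b_{v,e}$ from $v$ to $e$. For every $e\ne\theta$, every $p$ and every $v\in T_{p,e}$, attach a square with corners $p,v,e,w$, where $w=\pi_{p,e}(v)$, expressing the relation
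\begin{equation}\label{square}
a^+_{v,p}\,b_{v,e}=a^-_{w,p}\,b_{w,e}.
\end{equation}
If $\mathcal Y$ is disconnected, join its components by extra edges. This only adds isolated points to the links. Apart from such points, the links are as follows.
\begin{itemize}
\item The link at $e$ is $\Lambda_e$, which has girth at least $5$.
\item At $v$, each pair consisting of an edge $a^\pm_{v,p}$ and an edge $b_{v,e}$ lies in exactly one square, and no other pair does. The link is a simple bipartite graph.
\item At $p$, each square joins some $a^+_{v,p}$ to some $a^-_{w,p}$ with $w\ne v$, so the link is bipartite. By linearity, $v$ and $w$ determine $e$, and hence the square. The link is therefore simple.
\end{itemize}
All links thus have girth at least $4$. With Euclidean unit squares, the universal cover of $\mathcal Y$ is a $\mathrm{CAT}(0)$ cube complex.

Next we use a different metric. Cut a regular right-angled hyperbolic pentagon into five congruent quadrilaterals by joining its center to the midpoints of its sides. Give each square of $\mathcal Y$ this shape, with the angle $2\pi/5$ at $e$ and right angles at $p$, $v$ and $w$. The side lengths are consistent, since the quadrilateral is symmetric about its diagonal from $p$ to $e$. Every cycle in a link now has length at least $2\pi$, so the universal cover is $\mathrm{CAT}(-1)$. Hence $\Gamma=\pi_1(\mathcal Y)$ is word-hyperbolic, and by Theorem \ref{agol} it is residually finite.

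\medskip\noindent\textbf{The finite quotient.} Collapse a spanning tree, so that each oriented edge becomes an element of $\Gamma$ and \eqref{square} holds in $\Gamma$. Put $\gamma_i=a^+_{u_i,i}(a^-_{u_i,i})^{-1}$. The two edges of this closed path are distinct and nonadjacent in the links at both of its vertices, so their angular distance there is at least $\pi$. The path is therefore a local geodesic, and $\gamma_i$ has infinite order.

Fix an integer $m\ge2r/\varepsilon$. By residual finiteness there is a finite quotient of $\Gamma$ in which every $\gamma_i$ has order at least $m$. Let $k$ be the size of this quotient, and let $P$ be its left regular representation by $k\times k$ permutation matrices over $\F_2$.

\medskip\noindent\textbf{The alignment.} Put $C_{v,e}=P(b_{v,e})$. Let block $p$ of $X_v$ be $P(a^+_{v,p})+P(a^-_{v,p})$ if $p\in S_v$, and zero otherwise. For $e\ne\theta$, block $p$ of $\sum_{v\in e}X_vC_{v,e}$ is
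\[
\sum_{v\in T_{p,e}}P(a^+_{v,p}b_{v,e})+\sum_{w\in T_{p,e}}P(a^-_{w,p}b_{w,e}).
\]
By \eqref{square} the two sums are equal, so the block vanishes over $\F_2$. (This is the telescoping identity of Fox's calculus \cite{Fox}.) Thus (A1) holds.

Apart from zero rows, $X_\theta$ is block diagonal, with blocks $(P(\gamma_i)+I)P(a^-_{u_i,i})$. The kernel of such a block has dimension equal to the number of cycles of the permutation $P(\gamma_i)$, which is at most $k/m$. So (A2) holds with $s\le tk/m\le\varepsilon k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We share time among many random \emph{rounds}. A round is generated by the following independent choices.
\begin{itemize}
\item[(a)] Each server $v$ is declared active with probability $rx_v\le1$.
\item[(b)] For each file $e$, each active server of $e$ is kept with probability $1/x(e)\le1$. Let $e'\subseteq e$ be the set of kept servers.
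\item[(c)] The sets $S_v$ are drawn as in Lemma \ref{route}.
\end{itemize}
Call $e$ \emph{good} in this round if $r/2\le|e'|\le2r$ and $(S_v)_{v\in e'}$ is robust.

The size $|e'|$ is a sum of independent Bernoulli variables and has mean $r$. By the Chernoff bound and Lemma \ref{route}, $e$ fails to be good with probability $\beta_e\le e^{-\Omega(r^{1/4})}$. By the Cauchy--Schwarz inequality,
\[
\mathbb E\big[\,|e'|\cdot\mathbf 1_{e\text{ good}}\big]\ge r-\sqrt{(r^2+r)\beta_e}.
\]
Choose $c$ and $r_0$ so that, for $r\ge r_0$, we have $\beta_e\le\delta_r$ and this expectation exceeds $(1-\delta_r)r$.

Fix $\varepsilon>0$. By the law of large numbers, there is a finite list of $M$ rounds with two properties. The numbers of active servers add up to at most $(1+\varepsilon)Mr\sum_vx_v$. For each file $e$, the sizes $|e'|$ over the rounds in which $e$ is good add up to at least $(1-\delta_r)Mr$. Fix this list once and for all, independently of $\theta$.

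In each round, the sets $e'$ of the good files form a linear hypergraph on the active servers, and Lemma \ref{group} applies to it. After tensoring with identity matrices, we may use the same $k$ and the same $s\le\varepsilon k$ for all rounds and all desired files.

Let $L=\lceil(1-\delta_r)Mr\rceil k$. Pad each file $W_e$ with zeros and cut it into pieces, one piece of $|e'|k$ bits for each round in which $e$ is good. In each round, run the scheme of Lemma \ref{align} on the pieces of that round, with fresh randomness. The user requests the piece of $W_\theta$ if there is one, and an arbitrary piece otherwise. Rounds with no pieces are skipped.

\smallskip\noindent\textbf{Privacy:} In each round, the query to a server has a fixed distribution, and the queries of different rounds are independent.

\smallskip\noindent\textbf{Reliability:} Every piece of $W_\theta$ is retrieved in its round.

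\smallskip\noindent\textbf{Rate:} The download is at most $(1+\varepsilon)^2Mrk\sum_vx_v$ bits. Letting $\varepsilon\to0$ proves the first claim.

\smallskip
For the second claim take $x_v=1/r$, so that all servers are active and $e'=e$. If $K\delta_r<1$, then by the union bound some round has all files good. That round alone gives a rate of at least $r/((1+\varepsilon)N)$ for every $\varepsilon>0$.
\end{proof}

\section{Concluding remarks and open questions}\label{s6}

The linear programming bound, which is loose for complete graphs, is exact for affine and projective geometries with at least four points on a line. It is also nearly exact for all regular uniform linear hypergraphs with large edges. Three questions remain.
\begin{enumerate}
\item[1)] Does every Steiner system with large $r$ have capacity exactly $r/N$? Our method loses the factor $1-\delta_r$ because, when there are many files, a few of them may receive a bad pattern of sets $S_v$.
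\item[2)] What is the capacity of large Steiner triple systems, such as $PG(n,2)$ and $AG(n,3)$? Our bounds place $N\cdot\cC(G)$ in the interval $[9/4,3]$.
\item[3)] How long must the files be for the rate to approach $r/N$? The scheme of Section \ref{s4} uses $2^{O(N^2)}$ field symbols per file, and the proof of Lemma \ref{group} gives no explicit bound.
\end{enumerate}

\appendix
\section{Proof of Lemma \ref{route}}\label{app}

Robustness concerns at most $4r^2+1$ families. Since $\rho$ grows faster than $\log r$, it suffices to show that each of them is routable with probability $1-e^{-\Omega(\rho)}$. If $S_u$ has been replaced by $\{i\}$, rename the indices so that $i=1$ and put $e_0=e\setminus\{u\}$. For the original family put $e_0=e$. Then $r/3\le|e_0|\le2r$, and $T_1\cap e_0,T_2,\dots,T_{2r}$ are independent random subsets of $e_0$ of density $\rho/r$. By the Chernoff bound, outside an event of probability $e^{-\Omega(\rho)}$,
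\begin{equation}\label{sizes}
|S_v|\le4\rho\ \text{ for all }v,\qquad \rho/4\le|T_p\cap e_0|\le4\rho\ \text{ for all }p .
\end{equation}
We take $r$ large enough that $\rho/4\ge5$.

We order the sets $T_p$ one at a time, each by a rule that depends only on $T_1,\dots,T_p$. Order $T_1$ arbitrarily. Let $p\ge2$, and suppose that the earlier cycles form a graph $\Lambda$ of girth at least $5$. We may assume that $\Lambda$ has maximum degree at most $8\rho$ and that $t=|T_p|$ lies in $[\rho/4,4\rho]$, since otherwise \eqref{sizes} fails. Condition on the earlier sets and on $t$. Then $T_p$ is a uniform $t$-subset of $e_0$.

Call $v\in T_p$ \emph{crowded} if another element of $T_p$ is within distance $3$ of $v$ in $\Lambda$. List $T_p$ in uniformly random order. Each vertex has at most $(8\rho)^3$ other vertices within distance $3$. So, given the preceding elements of the list, the next one is within distance $3$ of one of them with probability at most
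\[
\frac{4\rho\,(8\rho)^3}{r/4}=\frac{2^{13}\rho^4}{r}=2^{-15}.
\]
The probability that this happens at least $t/8$ times is at most $2^t\cdot2^{-15t/8}\le2^{-t/2}$. The same bound applies to the reversed list. Hence, except with probability $2^{1-t/2}$, fewer than $t/4$ elements are crowded. In that case, order $T_p$ cyclically so that every crowded element is followed by three elements that are not crowded.

We claim that adding this cycle to $\Lambda$ keeps the girth at least $5$. A cycle of length at most $4$ cannot use only old edges, nor only new ones. If it uses both, it splits into maximal old paths and maximal new paths, each with two distinct endpoints. Each old path has length at most $3$ and has its endpoints in $T_p$, so these endpoints are crowded. Each new path therefore joins two distinct crowded elements and has length at least $4$. The cycle then has length at least $5$, a contradiction.

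Summing the failure probabilities over $p\le2r$ completes the proof. \qed

\end{document}
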